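# Efficiency and Exact Bias of the Method of Sieves in a Joint Model of Survival and Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint models of a survival time and an error-prone marker are often fitted with a piecewise constant baseline hazard. Hsieh, Ding and Wang (2013) gave a root-$n$ rate for the resulting sieve maximum likelihood estimator (SMLE) with $n^p$ pieces, $1/3<p<1$. We determine the first-order behavior of the SMLE when the heights of the pieces are unconstrained. We assume normal random effects and errors, a compact parameter set, a bounded Lipschitz basis, independent censoring, boundedly many visits satisfying a rank condition, and a growth condition on the hazard. Uniformly over all partitions of mesh $h\le n^{-c}$, the error in the finite-dimensional parameter is an efficient linear term plus an explicit sieve bias, up to a smaller remainder. The knots may depend on the data, their number has no upper limit, and the probability of being at risk may decrease to zero. For a hazard with Hölder exponent $s\in(0,1]$, the SMLE is efficient if $nh^{2+2s}\to0$, and the exponent cannot be improved. We also obtain efficiency of the nonparametric maximum likelihood estimator without truncating follow-up, and a pointwise limit law for the estimated hazard.

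*Key words and phrases:* Joint likelihood, log-concavity, method of sieves, profile likelihood, semiparametric efficiency, sieve bias.

## 1. Introduction

Clinical cohorts commonly record the time to an event together with a few noisy measurements of a marker. The event ends the measurements, and the unobserved path of the marker drives the risk of the event. Wulfsohn and Tsiatis (1997) handled both features by joining a linear mixed model to a Cox model and computing the nonparametric maximum likelihood estimator (NPMLE).

Zeng and Cai (2005) proved that the NPMLE is efficient. Related results are in Dupuy, Grama and Mesbah (2006), Zeng and Lin (2010), and Mohammad et al. (2021). This theory assumes that the study ends at a finite time at which a positive fraction of the subjects is still at risk. It therefore excludes uniform censoring, exponential censoring, and uncensored data.

Hsieh, Ding and Wang (2013), hereafter HDW, replaced the point masses of the NPMLE by a step function with $m$ pieces on a growing interval. Their main result, Theorem 4, takes $m\sim n^p$ with $1/3<p<1$, and a hazard whose derivative is Hölder of order at least $1/2$. It states a root-$n$ rate for the finite-dimensional parameter and the pointwise rate $n^{-(1-p)/2}$ for the hazard, but no limit distribution.

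General sieve theorems (Shen (1997); Ding and Nan (2011)) give sufficient conditions for efficiency that limit the size of the sieve from above. Step function hazards with observed covariates were studied by Friedman (1982). McKeague and Zhang (1996) found a Sheppard-type correction, quadratic in the cell width, for the Cox model with grouped data. The bias found below is of the same kind.

Under Conditions A1–A4 of Section 2, we improve on these results in three ways.

1. We expand the SMLE uniformly over all partitions with polynomially small mesh. For a Lipschitz hazard and equal cells, the expansion gives efficiency for every $p>1/4$, including $p\ge1$.
2. We identify the bias. When its leading coefficient is nonzero, equal cells of width $h\le n^{-c}$ give an efficient estimator if and only if $nh^4\to0$.
3. We use all of the follow-up. The result passes to the NPMLE, and so removes the end-of-study condition from the efficiency theorem for the finite-dimensional parameter in this model.

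The basis of the marker must be bounded over the follow-up period. The proof of HDW also invokes a bounded covariate process.

Section 2 gives the model and conditions, Section 3 the results, and Section 4 their limitations. Proofs are in the Appendix.

## 2. Model and Motivation

The marker of a subject is $X(t)=b'\psi(t)$, where $\psi$ is a known $\mathbb R^q$-valued function and $b\sim N(\alpha,\Sigma)$. Given $b$, the survival time $T$ has hazard
$$\lambda(t)\exp\{\beta X(t)\}.\tag{2.1}$$
With a censoring time $C\le\infty$, let $V=\min(T,C)$, $\Delta=1(T\le C)$, and $Y(t)=1(V\ge t)$. Visits are scheduled at $t_1<\dots<t_J$. At each $t_j\le V$ we record $W_j=X(t_j)+e_j$, where the $e_j$ are independent $N(0,\sigma^2)$ variables, independent of $(b,T)$. The data are $n$ independent copies of $O$, which consists of $V$, $\Delta$, the recorded vector $W$, and its visit times.

Put $\theta=(\alpha,\Sigma,\sigma^2,\beta)$ and $\Lambda(t)=\int_0^t\lambda$. Let $e^{-G_\theta(b)}$ be the product of the normal densities of $b$ and of the recorded $W_j$ given $b$. One subject has log likelihood
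$$\ell(\theta,\Lambda)=\Delta\log\lambda(V)+\log\int\exp\Big\{-G_\theta(b)+\Delta\beta X(V)-\int_0^Ve^{\beta X}d\Lambda\Big\}db.\tag{2.2}$$

True values carry the subscript $0$. Let $\mathcal T=\{t\ge0:P(C\ge t)>0\}$ and $R(t)=P(V\ge t)$. Call a function $f$ *tempered* if $\sup_{\mathcal T}|f|R^\varepsilon<\infty$ for every $\varepsilon>0$. The following conditions are assumed throughout.

**A1.** The point $\theta_0$ is interior to a compact convex set $\Theta$ on which $\Sigma$ is positive definite and $\sigma^2>0$.

**A2.** The vector $(C,t_1,\dots,t_J)$ is independent of $(b,T,e)$, and $J$ is bounded. The function $\psi$ is bounded and Lipschitz on $\mathcal T$.

**A3.** The hazard $\lambda_0$ is positive. For some $s\in[0,1]$, the function $t+L(t)$ is tempered, where $L(t)$ is the $s$-Hölder norm of $\lambda_0$ on $\mathcal T\cap[0,t+1]$. For $s=0$ this is the supremum norm.

**A4.** With positive probability there is a $j>q$ such that $\psi(t_1),\dots,\psi(t_j)$ span $\mathbb R^q$, $t_j<C$, and $\int_{t_j}^C|\psi|d\Lambda_0>0$.

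If $\mathcal T$ is bounded, A3 says only that $\lambda_0$ is positive and $s$-Hölder. In general $R(t)=O(\Lambda_0(t)^{-k})$ for every $k$, because $b$ is normal. Hence A3 also holds on the half-line for Gompertz hazards, and for hazards bounded away from zero whose Hölder norm grows polynomially.

Let $y(t)=E[Y(t)e^{\beta_0X(t)}]$, so that $dF=y\,d\Lambda_0$ is the subdistribution of the uncensored times. The score for perturbing $\log\lambda_0$ in a direction $g\in L^2(F)$ is
$$\mathcal Ag=\Delta g(V)-E\Big[\int_0^Vge^{\beta_0X}d\Lambda_0\,\Big|\,O\Big].$$
Let $\dot\ell$ be the score for $\theta$. The least favorable direction $\varphi$ minimizes $E|\dot\ell-\mathcal A\varphi|^2$; it exists by Lemma 2. The efficient score and information are
$$\tilde\ell=\dot\ell-\mathcal A\varphi,\qquad \mathcal I=E\tilde\ell\tilde\ell'.$$

When $R$ decreases to zero, the hazard is poorly estimated near the last observations. Those errors act on all earlier times through the posterior laws of the random effects, and controlling this feedback is the main difficulty.

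## 3. The Method of Sieves

A partition $\mathcal P$ has knots $0=x_0<x_1<\cdots\to\infty$, cells $I_k=(x_{k-1},x_k]$, and mesh $h=\sup_k|I_k|$. With $P_n$ the empirical mean, the profile log likelihood is
$$pl_{\mathcal P}(\theta)=\max\Big\{P_n\ell(\theta,\Lambda):\lambda=\sum_kc_k1_{I_k},\ c_k\ge0\Big\}.\tag{3.1}$$
Let $\hat\Lambda_\theta$ be any maximizer. The SMLE $\hat\theta$ is any maximizer of $pl_{\mathcal P}$ on $\Theta$, and $\hat\lambda$ is the corresponding hazard. Only cells that begin before $V_{\max}=\max_iV_i$ matter.

HDW define their sieve with bounds on the $c_k$ and on an interval of length proportional to $\log n$. We impose neither restriction, so the estimator solves the unconstrained score equations used in their algorithm.

Fix any $c\in(0,1/2]$, and put
$$\Pi_n=\{\mathcal P:h\le n^{-c}\},\qquad r=n^{-1/2}+h^{1+s}.$$

### 3.1. Sieve bias

On $I_k$, let $\bar\lambda=\int_{I_k}y\lambda_0/\int_{I_k}y$. Define
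$$B(\mathcal P)=\int_{\mathcal T}\varphi(t)\{\lambda_0(t)-\bar\lambda(t)\}y(t)\,dt.\tag{3.2}$$

**Theorem 1** (Sieve bias). *Under A1–A4, $\mathcal I$ is nonsingular and the following hold.*

(i) *$B(\mathcal P)=O(h^{1+s})$ uniformly over partitions with $h\le1$.*

(ii) *Suppose that $s=1$, $\lambda_0$ is continuously differentiable, and $R$ is absolutely continuous on $[0,\sup\mathcal T)$. For equal cells, as $h\to0$,*
$$h^{-2}B(\mathcal P)\to B_0=\frac1{12}\int y\,\lambda_0'\,d\varphi .$$

(iii) *For every $s\in(0,1]$ there is a model satisfying A1–A4 in which $|B(\mathcal P)|\asymp h^{1+s}$ for equal cells of width $h=2^{-j}\to0$.*

### 3.2. Consistency of the sieve MLE

**Theorem 2** (Uniform consistency). *Under A1–A4, for every $\epsilon>0$ there is an $\eta>0$ such that, with probability tending to one,*
$$\sup_{|\theta-\theta_0|\ge\epsilon}pl_{\mathcal P}(\theta)\le pl_{\mathcal P}(\theta_0)-\eta\quad\text{for all }\mathcal P\in\Pi_n .$$

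### 3.3. Limit distribution of the sieve MLE

The next theorem is our main result. Because it holds simultaneously over $\Pi_n$, it applies to any data-dependent choice of knots within that class.

**Theorem 3.** *Under A1–A4 there are $\nu,\rho_0>0$ such that, with probability tending to one, the following hold for all $\mathcal P\in\Pi_n$.*

(i) *Whenever $\rho=|\theta-\theta_0|\le\rho_0$,*
$$\Big|pl_{\mathcal P}(\theta)-pl_{\mathcal P}(\theta_0)-(\theta-\theta_0)'\{P_n\tilde\ell+B(\mathcal P)\}+\tfrac12(\theta-\theta_0)'\mathcal I(\theta-\theta_0)\Big|\le\rho(\rho+r)^{1+\nu}.$$

(ii) $\big|\hat\theta-\theta_0-\mathcal I^{-1}\{P_n\tilde\ell+B(\mathcal P)\}\big|\le r^{1+\nu}$.

**Corollary 1** (Efficiency and its threshold). *Assume A1–A4.*

(i) *If $nh^{2+2s}\to0$ in probability, then $\hat\theta$ is efficient:*
$$\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}\sqrt nP_n\tilde\ell+o_p(1)\Rightarrow N(0,\mathcal I^{-1}).$$
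*Moreover, $2n\{pl_{\mathcal P}(\hat\theta)-pl_{\mathcal P}(\theta_0)\}\Rightarrow\chi^2_{\dim\theta}$.*

(ii) *In the setting of Theorem 1(ii), let $B_0\ne0$ and let $h\le n^{-c}$ be nonrandom. Then $\hat\theta$ is root-$n$ consistent if and only if $nh^4=O(1)$, and efficient if and only if $nh^4\to0$. If $\sqrt nh^2\to a<\infty$, the limit law is $N(a\mathcal I^{-1}B_0,\mathcal I^{-1})$.*

(iii) *In the models of Theorem 1(iii), with nonrandom dyadic $h\le n^{-c}$, the condition $nh^{2+2s}\to0$ is necessary for efficiency.*

**Remark.** The bias can create an association where there is none. If $\beta_0=0$ and $\psi(t)=(1,t)'$, the $\beta$-component of $B_0$ is the mean slope of the marker times $\frac1{12}\int R\lambda_0'\,dt$, and its other components vanish. Within each cell, the trend of the marker absorbs part of the trend of the hazard.

**Corollary 2** (NPMLE). *Under A1–A4 with $s=0$, the conclusions of Corollary 1(i) hold for the NPMLE of $\theta$ and its profile likelihood.*

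### 3.4. Convergence of the baseline hazard

**Theorem 4.** *Assume A1–A4 with $s>0$. Take equal cells of nonrandom width $h\ge n^{-1+c}$ with $nh^{2+2s}=O(1)$, and let $0<t<\sup\mathcal T$. Then*
$$\sup_{(0,t]}|\hat\lambda-\lambda_0|=O_p\Big(\sqrt{\frac{\log n}{nh}}+h^s\Big).$$
*If also $nh^{1+2s}\to0$ and $R$ is continuous at $t$, then*
$$\sqrt{nh}\{\hat\lambda(t)-\lambda_0(t)\}\Rightarrow N\big(0,\lambda_0(t)/y(t)\big).$$

### 3.5. Implementation

Under A3, $V_{\max}=O_p(n^\varepsilon)$ for every $\varepsilon>0$. Thus $n^p$ equal cells on $[0,V_{\max}]$ give efficiency whenever $p>1/(2+2s)$. For $s>0$, the single choice $h\asymp(\log n/n)^{1/(1+2s)}$ gives both an efficient $\hat\theta$ and the uniform rate $(\log n/n)^{s/(1+2s)}$ in Theorem 4.

In the efficient range, Theorem 3(i) shows that second difference quotients of $-pl_{\mathcal P}$ at $\hat\theta$, with step $n^{-1/2}$, estimate $\mathcal I$ consistently. If knots are placed at quantiles of the event times, long cells in the right tail must be subdivided to meet the mesh condition.

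## 4. Discussion

Under A1–A4, a partition can be too coarse for efficient estimation of $\theta$, but it cannot be too fine.

Condition A2 allows linear trajectories with bounded censoring, and bounded trajectories with unbounded censoring or none. It does not allow a linear trajectory together with unbounded censoring, and we have not settled that case. We also do not treat additional covariates or the weak convergence of $\hat\Lambda$. Zeng and Cai (2005) cover both for the NPMLE under their end-of-study condition.

## Appendix

### Notation List

- $R_n=P_nY$, and $F_n(A)=P_n\Delta1(V\in A)$.
- $H$ is the measure $e^{\beta X}d\Lambda$ on $[0,V]$, and $Hg=\int g\,dH$.
- $U=G_\theta-\Delta\beta X(V)+H1$, and $\Phi(\theta,\Lambda)=\log\int e^{-U}db$. The posterior density of $b$ is proportional to $e^{-U}$. Unless indicated otherwise, $H$ and $U$ are taken at the true parameter.
- $E_0$, $\mathrm{Var}_0$ and $\mathrm{Cov}_0$ refer to the true posterior, and $\hat E$ to the posterior at $(\theta,\hat\Lambda_\theta)$.
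- $\nabla$ is the gradient in $b$, and $e_\beta$ is the unit vector of the coordinate $\beta$.
- $\|f\|_t=\sup_{[0,t]}|f|$, TV is total variation, and $\|\cdot\|$ is the norm of $L^2(F)$.
- $J_t=(t,x_k]$ for $t\in I_k$, and $\varphi_\tau=\varphi1_{[0,\tau]}$.
- $\varepsilon$ is an arbitrarily small positive number and $a$ is a positive constant. $K\ge1$ is a function of $O$ with all moments finite that does not depend on $n$, $\theta$ or $\mathcal P$. All three may change between occurrences.
- $A\lesssim A'$ means that $A$ is at most a constant times $A'$. $A\lessapprox A'$ means that $A\lesssim n^\varepsilon A'$ for every $\varepsilon>0$. Random inequalities hold with probability tending to one, simultaneously in $\theta$, $\mathcal P\in\Pi_n$ and $t$.

The function $G_\theta$ is quadratic in $b$, with Hessian bounded above and away from zero, and $H1$ is convex in $b$. Hence all the posteriors are uniformly strongly log-concave.

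Since $P(R(V)\le x)\le x$, we have $E[KR(V)^{-1+\varepsilon}]<\infty$. A tempered function of $V$, such as $V$ or $\Lambda_0(V)$, is bounded by some $K$. So are $e^{a|W|}$ and $E_0e^{a|b|}$. Also $\max_iK_i\lessapprox1$ and $1/R(V_{\max})\lessapprox n$. For $0\le p<1$, uniformly in $t$ and $u$,
$$E[KY(t)R(V)^{-p}]\lesssim R(t)^{1-p-\varepsilon},\qquad P_n[K1\{R(V)<u\}R(V)^{-p}]\lesssim u^{1-p-\varepsilon}.\tag{A.1}$$
Hölder's inequality gives $R^{1+\varepsilon}\lesssim y\lesssim R^{1-\varepsilon}$. For continuous $D$ of bounded variation with $D(0)=0$, integration by parts gives
$$\Big|\int_0^Vf\,dD\Big|\le\|D\|_V\{|f(V)|+\mathrm{TV}_{[0,V]}f\}.\tag{A.2}$$

In (3.1) we may set $c_k=0$ on cells without events. The function $e^{-x}(1+x)^{n+1}$ is bounded for $x\ge0$, and $H1\ge e^{-a|b|}\Lambda(V)$. Applying this to the last subject gives
$$nP_n\ell\le\mathrm{const}(n)+\sum_knF_n(I_k)\log c_k-(n+1)\log\{1+\Lambda(V_{\max})\}.\tag{A.3}$$
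So maximizers exist. For fixed data and partition, their remaining heights lie in a compact subset of $(0,\infty)$ that does not depend on $\theta$.

### Five lemmas

**Lemma 1.** *Let $Q_j\propto e^{-U_j}$, $j=0,1$, where the $U_j$ are smooth, $\nabla^2U_j\ge a\,\mathrm{Id}$, and $\nabla U_j$ grows at most exponentially.*

(a) *Under $Q_0$, the distance from $b$ to the mode is stochastically at most $|N(0,a^{-1}\mathrm{Id})|$.*

(b) *For smooth $f\in L^2(Q_0)$, $\mathrm{Var}_{Q_0}f\le E_{Q_0}[\nabla f'(\nabla^2U_0)^{-1}\nabla f]$.*

(c) *There is a map $b\mapsto b+v(b)$ carrying $Q_0$ to $Q_1$ with $E_{Q_0}[v'\{\nabla U_1(b+v)-\nabla U_0(b)\}]\le0$.*

**Proof.** Along each ray from the mode, the density is a nonincreasing multiple of the normal density with covariance $a^{-1}\mathrm{Id}$ centered there. This gives (a). Part (b) is Theorem 4.1 of Brascamp and Lieb (1976).

For (c), we use the triangular map of Knothe (1957), which matches successive conditional distribution functions, and integrate by parts as in Talagrand (1996). The diagonal derivatives $d_j$ of this map are positive, and those of its inverse are $1/d_j$. Both $v$ and the gradients are square integrable. Integration by parts in each coordinate, for the map and for its inverse, gives
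$$E\,v'\nabla U_0(b)=E\sum_j(d_j-1),\qquad -E\,v'\nabla U_1(b+v)=E\sum_j(d_j^{-1}-1).$$
The sum of the right sides is nonnegative. ∎

Put $\Xi=-\partial_\theta U+H\varphi$, so that $\tilde\ell=E_0\Xi-\Delta\varphi(V)$, and let
$$\zeta(t)=E_0[\{\varphi(t)-e_\beta X(t)\}e^{\beta_0X(t)}]-\mathrm{Cov}_0(\Xi,e^{\beta_0X(t)}).$$

**Lemma 2.** *The direction $\varphi$ exists. It has a left-continuous version such that $E[Y(t)\zeta(t)]=0$ on $\mathcal T$ and, for some $\kappa\in(0,1/8)$,*
$$|\varphi(t)|+\mathrm{TV}_{[0,t]}\varphi\lesssim R(t)^{-1/2+\kappa}.\tag{A.4}$$
*If $\Gamma$ is right-continuous and $|\Gamma|\le A_1R^p+A_2$ on $[0,\tau]\subset\mathcal T$, where $p>1/2-\kappa$, then*
$$\int|\Gamma|\,|d\varphi_\tau|\lesssim A_1+A_2R(\tau)^{-1/2+\kappa}.\tag{A.5}$$

**Proof.** A direction $(d,g)$ for $(\theta,\log\lambda)$ has complete-data score $Z=-d'\partial_\theta U+\Delta g(V)-Hg$ and observed score $E_0Z$. The martingale isometry and the conditional covariance formula give the missing information identity (Louis (1982)):
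$$E[E_0Z_1\,E_0Z_2]=E\big[d_1'\partial_\theta^2G\,d_2+H\{(g_1+d_{1\beta}X)(g_2+d_{2\beta}X)\}-\mathrm{Cov}_0(Z_1,Z_2)\big].\tag{A.6}$$
In particular,
$$\langle g_1,g_2\rangle:=E[\mathcal Ag_1\,\mathcal Ag_2]=\int g_1g_2\,dF-E\,\mathrm{Cov}_0(Hg_1,Hg_2).$$

*Existence.* For $z\in\mathbb R^q$ and $\vartheta\in[0,1]$,
$$\begin{aligned}2z'\nabla(Hg)-z'\nabla^2Uz&\le Hg^2-H(g-\beta_0z'\psi)^2-a|z|^2\\&\le(1-\vartheta)^2Hg^2+2\vartheta\beta_0z'H(g\psi)-a|z|^2 .\end{aligned}$$
Maximizing in $z$ and using Lemma 1(b), we obtain
$$\mathrm{Var}_0(Hg)\le E_0[(1-\vartheta)^2Hg^2+\mathrm{const}\cdot\vartheta^2(H|g|)^2].\tag{A.7}$$
Both $\Delta|g(V)|$ and $\Delta|g(V)|-H|g|$ have second moment $\|g\|^2$, so $E(H|g|)^2\le4\|g\|^2$. A small $\vartheta$ now gives $\langle g,g\rangle\asymp\|g\|^2$. Hence $\mathcal A$ has closed range and $\varphi$ exists.

*A weighted bound.* We use the weighting device of Combes and Thomas (1973), one component of $\varphi$ at a time. Let $w=\min(R^{-2\kappa},N)$ and $g=w\varphi$. Since $w(V)$ is constant under the posterior,
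$$\mathrm{Cov}_0(H\varphi,H(w^2\varphi))=\mathrm{Cov}_0(H(g+g_1),H(g-g_2)),$$
where $g_1=\{w(V)/w-1\}g$ and $g_2=\{1-w/w(V)\}g$. For $t\le V$, both are at most $|g(t)|[\{R(t)/R(V)\}^{2\kappa}-1]$ in absolute value.

Given $V\ge t$, the ratio $R(V)/R(t)$ is stochastically at least uniform. The law of $b$ given $V\ge t$ is strongly log-concave, so Lemma 1(a) gives $E[e^{2\beta_0X(t)}\mid V\ge t]\lesssim\{y(t)/R(t)\}^2$. Inequality (A.7) holds for each fixed $O$, and so applies to $g_1$ and $g_2$. With $\vartheta=0$ and the Cauchy–Schwarz inequality, it gives
$$E\,\mathrm{Var}_0(Hg_j)\le E\,Hg_j^2\lesssim\|g\|^2\Big\{\int_0^1(x^{-2\kappa}-1)^4dx\Big\}^{1/2}.$$
The last factor tends to zero with $\kappa$. For small $\kappa$, uniformly in $N$, it follows that $\|g\|^2\lesssim\langle\varphi,w^2\varphi\rangle$. By the normal equations, (A.6) and (A.1),
$$\langle\varphi,w^2\varphi\rangle=E[\dot\ell\,\mathcal A(w^2\varphi)]\lesssim\int w^2|\varphi|R^{-\varepsilon}dF\lesssim\|g\|.$$
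Letting $N\to\infty$ gives $\|R^{-2\kappa}\varphi\|<\infty$. The Cauchy–Schwarz inequality then gives $\int_0^t|\varphi|d\Lambda_0\lesssim R(t)^{-1/2+2\kappa-\varepsilon}$.

*Regularity.* By (A.6), $0=E[\tilde\ell\mathcal Ag]=-\int gE[Y\zeta]d\Lambda_0$ for all bounded $g$ with compact support in $\mathcal T$. Thus, almost everywhere,
$$y(t)\varphi(t)=E\big[Y(t)\{e_\beta E_0[X(t)e^{\beta_0X(t)}]+\mathrm{Cov}_0(\Xi,e^{\beta_0X(t)})\}\big].\tag{A.8}$$
Use (A.8) to define $\varphi$ everywhere on $\mathcal T$. The expression in braces and its Lipschitz constant in $t$ are at most $KR(V)^{-1/2+2\kappa-\varepsilon}$. By (A.1), the supremum and variation of $y\varphi$ on $[t,\infty)$ are $\lesssim R(t)^{1/2+2\kappa-\varepsilon}$. Those of $y$ are $\lesssim R(t)^{1-\varepsilon}$.

On the interval $\{2^{-j-1}<R\le2^{-j}\}$, the supremum and variation of $\varphi$ are therefore $\lesssim2^{j(1/2-\kappa)}$. Summing over $j$ gives (A.4). The same summation gives (A.5), because right-continuity allows $R(t)$ to be replaced by $R(t+)$ in the bound on $\Gamma(t)$ for $t<\tau$. ∎

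**Lemma 3.** (a) *Let $\Lambda$ be absolutely continuous and locally finite on $\mathcal T$. If $\ell(\theta,\Lambda)=\ell(\theta_0,\Lambda_0)$ almost surely, then $\theta=\theta_0$.* (b) *The matrix $\mathcal I$ is nonsingular.*

**Proof.** Likelihood ratios and scores are unchanged if $C$ and the whole schedule are observed. We may therefore condition on values of these that satisfy A4. Let $p_\theta$ be the density of $b$. For $t\in[t_j,C)$, the subdensity of $(W_1,\dots,W_j)$ on $\{T>t\}$ is a normal convolution of an injective linear image of
$$p_\theta(b)\exp\Big(-\int_0^te^{\beta\psi'b}d\Lambda\Big).\tag{A.9}$$
Since $j>q$, the component of $W$ orthogonal to that image identifies $\sigma^2$. Deconvolution then identifies (A.9).

For (a), take differences in $t$ of the logarithm of (A.9). Their values and gradients at $b=0$ show that $d\Lambda=d\Lambda_0$ on $(t_j,C)$ and that $\beta=\beta_0$. Hence
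$$\log p_\theta(b)-\log p_{\theta_0}(b)=\int_0^te^{\beta_0\psi'b}d(\Lambda-\Lambda_0).$$
Both sides are entire in $b$. The left side is a polynomial, and the right side is bounded on $i\mathbb R^q$. Both are therefore constant, so $(\alpha,\Sigma)=(\alpha_0,\Sigma_0)$.

For (b), suppose $d'\tilde\ell=0$, and let $g=-d'\varphi$. The derivative of the subdensity in the direction $(d,g)$ then vanishes. Its dependence on the orthogonal component forces $d_{\sigma^2}=0$, and deconvolution gives
$$d'\partial_\theta\log p_{\theta_0}(b)=\int_0^t(g+d_\beta\psi'b)e^{\beta_0\psi'b}d\Lambda_0 .$$
Differences in $t$ give $g=0$ almost everywhere on $(t_j,C)$, and $d_\beta=0$. The polynomial on the left is again constant, so $d=0$. ∎

Next we define a comparison hazard by taking one EM step from the truth. Let
$$y_n(t)=P_n[Y(t)E_0e^{\beta_0X(t)}],\qquad \tilde c_k=F_n(I_k)\Big/\int_{I_k}y_n,$$
with $0/0=0$. Let $\tilde\Lambda$ have heights $\tilde c_k$, and put $\tilde D=\tilde\Lambda-\Lambda_0$. For a weight function $z$, let $\bar\lambda_z$ be the $z$-weighted cell average of $\lambda_0$. Define
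$$\Gamma(t;z)=\int_{J_t}z(\lambda_0-\bar\lambda_z),\qquad\Gamma_n(t)=\int_{J_t}(dF_n-y_n\,d\tilde\Lambda).$$

**Lemma 4.** *We have $\max_kF_n(I_k)\lessapprox n^{-c}$ and $\sup|y_n-y|\lessapprox n^{-1/2}$. For $t\le V_{\max}$,*
$$|\Gamma_n(t)-\Gamma(t;y)|\lessapprox\sqrt{hR(t)/n}+1/n,\qquad\|\tilde D\|_t\lessapprox\{nR(t)\}^{-1/2}+h^{1+s}.$$
*Consequently $P_n[K\|\tilde D\|_V^2]\lessapprox r^2$ and $\tilde\Lambda(V_{\max})\lessapprox1$.*

**Proof.** Let $\mu$ be a positive measure determined by $O$, with total mass at most $K$. Simultaneously for all intervals $A$,
$$|P_n\mu(A)-E\mu(A)|\lessapprox\sqrt{E\mu(A)/n}+1/n.\tag{A.10}$$
To see this, truncate at $K\le n^\varepsilon$, which changes the mean by $o(1/n)$. Choose $O(n)$ points whose open gaps have mean mass at most $1/n$. Apply Bernstein's inequality to the $O(n^2)$ intervals they generate, and use monotonicity.

Taking $\mu$ to be the point mass at $V$ gives $R\lessapprox R_n\lessapprox R$ on $[0,V_{\max}]$. Hence also $R\lessapprox y_n\lessapprox R$ there. The function $Y(t)E_0e^{\beta_0X(t)}$ is the mass of $[t,\infty)$ under a signed measure on $[0,V]$ of variation at most $K$. Applying (A.10) to its positive and negative parts gives
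$$|y_n-y|\lessapprox\sqrt{R/n}+1/n.\tag{A.11}$$
Put $M(A)=F_n(A)-\int_Ay_nd\Lambda_0$. Both terms have mean $F(A)$, and $L(V_{\max})\lessapprox1$, so (A.10) gives
$$|M(A)|\lessapprox\Big(n^{-1}\int_Ay_n\Big)^{1/2}+1/n.$$
This also bounds $F_n(I_k)$.

Let $w=\int_{J_t}y_n/\int_{I_k}y_n\le1$. Then
$$\Gamma_n(t)-\Gamma(t;y_n)=M(J_t)-wM(I_k),$$
which is $\lessapprox\sqrt{hR(t)/n}+1/n$ in absolute value. Along $z=y+\vartheta(y_n-y)$, the derivative of $\Gamma(t;z)$ in $\vartheta$ is
$$\int_{J_t}(y_n-y)(\lambda_0-\bar\lambda_z)-\frac{\int_{J_t}z}{\int_{I_k}z}\int_{I_k}(y_n-y)(\lambda_0-\bar\lambda_z).$$
By (A.11), $|y_n-y|\lessapprox\sqrt{R(t)/n}$ to the right of $t$, and $|y_n-y|\lessapprox z/\sqrt{nR(t)}$ to the left. Also $\int_{J_t}z\lessapprox hR(t)$. The derivative is thus $\lessapprox h^{1+s}\sqrt{R(t)/n}$, which proves the bound on $\Gamma_n(t)-\Gamma(t;y)$.

Finally, the continuous function $N(t)=\int_t^\infty y_nd\tilde D$ equals $M(t,\infty)-\Gamma_n(t)$. Since $|\Gamma(t;y_n)|\lessapprox h^{1+s}R(t)$,
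$$|N(t)|\lessapprox y_n(t)\big[\{nR(t)\}^{-1/2}+h^{1+s}\big].$$
For $t<V_{\max}$ the same holds with right limits on the right side. Integrate $\tilde D(t)=-\int_0^tdN/y_n$ by parts, and use
$$\int_{[0,t)}\frac{|dy_n|}{y_n}\lessapprox t+\int_{[0,t)}\frac{|dR_n|}{R_n}\le t+1+\log n\lessapprox1 .$$
This gives the bound on $\tilde D$. The last assertions follow from $P_n[K/R(V)]\lessapprox1$ and $1/R(V_{\max})\lessapprox n$. ∎

Fix a small $\omega\in(0,c)$. For $\theta\in\Theta$ write
$$\rho=|\theta-\theta_0|,\qquad\delta=\rho+n^\omega r,\qquad\hat\Lambda=\hat\Lambda_\theta,\qquad D=\hat\Lambda-\Lambda_0 .$$
Then $d\hat\Lambda=e^gd\tilde\Lambda$ for a step function $g$. For each subject, let $b+v$ be the map of Lemma 1(c) from the true posterior to the fitted posterior. Put
$$d\tilde H=Ye^{\beta_0X}d\tilde\Lambda,\qquad\gamma=g+\beta\psi'(b+v)-\beta_0\psi'b,\qquad\chi(\gamma)=\gamma(e^\gamma-1),$$
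$$\mathcal E=E_0\Big[|v|^2+\int\chi(\gamma)d\tilde H\Big].$$
The score equations and the definition of $\tilde\Lambda$ say that
$$P_nE_0\int_{I_k}e^\gamma d\tilde H=F_n(I_k)=P_nE_0\tilde H(I_k).\tag{A.12}$$
We use the inequalities
$$|e^\gamma-1|\lesssim\chi(\gamma)+\chi(\gamma)^{1/2},\qquad|x|\,|e^\gamma-1|\le\chi(\gamma)+x^2e^{|x|}.\tag{A.13}$$
The second follows by separating the cases $|\gamma|\ge|x|$ and $|\gamma|<|x|$.

**Lemma 5** (Stability). *Uniformly on $\Theta$, $P_n\mathcal E\lesssim\delta^2$. Whenever $R(t)\ge\delta^2$,*
$$\|D\|_t\lesssim\delta R(t)^{-1/2-\varepsilon}.\tag{A.14}$$
*For each fixed $t\in\mathcal T$, $\hat\Lambda(t)$ is bounded uniformly on $\Theta$.*

**Proof.** The difference of gradients in Lemma 1(c) is
$$\nabla G_\theta(b+v)-\nabla G_{\theta_0}(b)+\beta\int\psi(e^\gamma-1)d\tilde H+(\beta-\beta_0)\{\tilde H\psi-\Delta\psi(V)\}+\beta_0\int_0^V\psi e^{\beta_0X}d\tilde D .$$
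Strong convexity of $G_\theta$ and (A.2) therefore give
$$E_0\Big[a|v|^2+\int\beta\psi'v\,(e^\gamma-1)d\tilde H\Big]\le K(E_0|v|^2)^{1/2}\big[\rho\{1+\tilde\Lambda(V)\}+\|\tilde D\|_V\big].$$
Substitute $\beta\psi'v=\gamma-g-(\beta-\beta_0)X$ and average over subjects. The term in $g$ vanishes by (A.12). By (A.13) with $x=2(\beta-\beta_0)X$, the term in $X$ is at most $\frac12E_0\int\chi\,d\tilde H+K\rho^2\tilde\Lambda(V)$ for each subject. By Lemma 4,
$$P_n\mathcal E\lesssim P_n\big[K\rho^2\{1+\tilde\Lambda(V)\}^2+K\|\tilde D\|_V^2\big]\lesssim\delta^2 .$$

Suppose $R(t)\ge\delta^2$. Then $R_n(t)\ge R(t)/2$ by (A.10). Average over the subjects at risk at $t$ and over their true posteriors. By the Markov and Hölder inequalities, there are one such subject and one value of $b$ for which
$$|v|^2+\int_0^t\chi(\gamma)d\tilde H\lesssim\delta^2/R(t),\qquad e^{a|b|}\lesssim R(t)^{-\varepsilon}.$$
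At this point $|\gamma-g|\lesssim\delta R(t)^{-1/2}\le1$. Also $\tilde\Lambda(t)\lesssim R(t)^{-\varepsilon}$ by Lemma 4. The first inequality in (A.13) and the Cauchy–Schwarz inequality give
$$\int_0^t|e^g-1|d\tilde\Lambda\lesssim\delta R(t)^{-1/2-\varepsilon}.$$
Adding $\|\tilde D\|_t$ proves (A.14).

For fixed $t$ and any $\theta\in\Theta$, the same selection makes $|b|$, $|v|$ and $\int_0^t\chi\,d\tilde H$ bounded. Hence $\hat\Lambda(t)$ is bounded. ∎

### Proof of Theorem 1

Nonsingularity is Lemma 3(b). If a finite signed measure $\mu$ on $(0,\infty)$ gives zero mass to every cell, Fubini's theorem gives
$$\int\varphi_\tau\,d\mu=\int\mu(J_t)\,d\varphi_\tau(t).\tag{A.15}$$
Take $d\mu=y(\lambda_0-\bar\lambda)dt$. Since $|\Gamma(t;y)|\lesssim h^{1+s}R(t)^{1-\varepsilon}$, letting $[0,\tau]$ exhaust $\mathcal T$ gives $B=\int\Gamma(t;y)d\varphi(t)$. Part (i) follows from (A.5).

In (ii), $y$ and $\varphi$ are locally absolutely continuous on $[0,\sup\mathcal T)$, by the definition of $y$ and (A.8). Let $x$ be the fractional part of $t/h$. At each interior $t$,
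$$h^{-2}\Gamma(t;y)-y(t)\lambda_0'(t)\,x(1-x)/2\to0 .$$
The periodic factor $x(1-x)/2$ converges weakly to its mean $1/12$. Dominated convergence, justified by (A.5), gives (ii).

For (iii), take $C=1$, $\psi(t)=(1,t)'$, $\alpha_0=(0,1)'$, $\beta_0=0$, and visits at $0,1/4,1/2$. Then $y=R=e^{-\Lambda_0}$ on $[0,1]$, and (A.8) gives $\varphi(t)=te_\beta$. For $s=1$, take $\lambda_0(t)=1+t$ and use (ii).

For $s<1$, take the $s$-Hölder function $\lambda_0(t)=\sum_{j\ge0}2^{-js}\{2+\sin(2\pi2^jt)\}$. Let $m_k$ be the midpoint of $I_k$. Each cell contributes a weighted covariance of $t$ and $\lambda_0$ to $B$, and $R$ is Lipschitz and bounded away from zero on $[0,1]$. Therefore
$$e_\beta'B=\sum_kR(m_k)\int_{I_k}(t-m_k)\lambda_0(t)dt+O(h^{2+s}).$$
If $2^jh\ge1$, the integral of $(t-m_k)\sin(2\pi2^jt)$ over $I_k$ is $-h/(2\pi2^j)$. These frequencies together contribute a negative term of exact order $h^{1+s}$.

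If $2^jh\le1/2$, the integral is $a_j\cos(2\pi2^jm_k)$ with $|a_j|\lesssim2^jh^3$. The partial sums of these cosines over $k$ are $O(1/(2^jh))$. By summation by parts, these frequencies contribute $O(h^2)$. ∎

### Proof of Theorem 2

We adapt the compactness argument of Murphy (1994) and Zeng and Cai (2005), using Lemma 5 to control the tail.

Suppose the assertion fails. We can then select a sequence of data sets and partitions, and points $\theta_n\to\theta^*\ne\theta_0$, such that $pl(\theta_n)\ge pl(\theta_0)-o(1)$. We can arrange that the preceding lemmas, and the countably many laws of large numbers used below, hold along this sequence.

By Lemma 5 we may assume that $\hat\Lambda=\hat\Lambda_{\theta_n}$ converges vaguely on $\mathcal T$ to a measure $\Lambda^*$. Let $d\Lambda^\circ=e^{g^\circ}d\Lambda_0$ be its absolutely continuous part. Comparison with $(\theta_0,\tilde\Lambda)$ gives
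$$-o(1)\le\int g\,y_nd\tilde\Lambda+P_n\Phi(\theta_n,\hat\Lambda)-P_n\Phi(\theta_0,\tilde\Lambda).\tag{A.16}$$
Take $t$ from a sequence for which $[0,t]$ exhausts $\mathcal T$, and let $o_t(1)$ denote a term tending to zero along that sequence. We bound the three terms of (A.16) in reverse order.

Jensen's inequality and (A.2) give $\Phi(\theta_0,\tilde\Lambda)\ge\Phi(\theta_0,\Lambda_0)-K\|\tilde D\|_V$. Thus $\liminf P_n\Phi(\theta_0,\tilde\Lambda)\ge E\Phi(\theta_0,\Lambda_0)$, which is finite.

The function $\Phi$ is bounded above. If $V\le t$ and $\Lambda_1(t),\Lambda_2(t)$ are bounded by a constant, Lemma 1(a) and integration by parts give
$$|\Phi(\theta_1,\Lambda_1)-\Phi(\theta_2,\Lambda_2)|\le K\Big\{|\theta_1-\theta_2|+|\Lambda_1(V)-\Lambda_2(V)|+\int_0^t|\Lambda_1-\Lambda_2|\Big\}.$$
Bounded monotone functions have finite bracketing numbers, so these functions $1(V\le t)\Phi$ form a Glivenko–Cantelli class. Also $\liminf\int_0^Ve^{\beta_nX}d\hat\Lambda\ge\int_0^Ve^{\beta^*X}d\Lambda^\circ$. Fatou's lemma gives
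$$\limsup P_n\Phi(\theta_n,\hat\Lambda)\le E[1(V\le t)\Phi(\theta^*,\Lambda^\circ)]+o_t(1).$$

For the first term, $g\le\chi(\gamma)^{1/2}+a(|v|+|b|)$. The Cauchy–Schwarz inequality and Lemmas 4 and 5 give
$$\limsup\int_t^\infty g\,y_nd\tilde\Lambda\lesssim\{E[K1(V>t)]\}^{1/2}=o_t(1).$$
On $[0,t]$, use $g\le f-1+e^{g-f}$ with $f$ continuous. Since $y$ is upper semicontinuous,
$$\limsup\int_0^tg\,y_nd\tilde\Lambda\le\int_0^t(f-1)dF+\int_{[0,t]}e^{-f}y\,d\Lambda^* .$$
This extends to bounded measurable $f$ by approximation. Take $f=N$ on a Lebesgue null set carrying the singular part of $\Lambda^*$, and let $f$ be $g^\circ$ truncated at $\pm N$ elsewhere. As $N\to\infty$, the bound tends to $\int_0^tg^\circ dF$.

Let $Z$ be the likelihood ratio of $(\theta^*,\Lambda^\circ)$ to the truth, so that $EZ\le1$. We have shown that $E[1(V\le t)\log Z]\ge-o_t(1)$. Since $\log Z\le Z-1-(\sqrt Z-1)^2$,
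$$E[1(V\le t)(\sqrt Z-1)^2]\le P(V>t)+o_t(1).$$
Hence $Z=1$ almost surely, which contradicts Lemma 3(a). ∎

### Proof of Theorem 3

Take $\rho_0$ small and $n$ large, so that $\delta<1$. We show that, with $\nu_0=\min(\kappa/7,c\kappa/2)$,
$$\big|P_n\partial_\theta\ell(\theta,\hat\Lambda)-P_n\tilde\ell-B+\mathcal I(\theta-\theta_0)\big|\lesssim\delta^{1+\nu_0}.\tag{A.17}$$
Put $u=\delta^{2-\kappa}$ and $\tau=\max\{t:R(t)\ge u\}$. Then $\tau\le V_{\max}$, and
$$\delta^2\le u,\qquad u^{1/2+\kappa-\varepsilon}\le\delta^{1+\kappa/2},\qquad n^{-c}\le\delta^{2c}.\tag{A.18}$$
Let $S(\theta,\Lambda)$ be the posterior mean of $-\partial_\theta U+H\varphi_\tau-\Delta\varphi_\tau(V)$, where $U$, $H$ and the posterior are all taken at $(\theta,\Lambda)$. With $\hat y(t)=P_n[Y(t)\hat Ee^{\beta X(t)}]$,
$$P_n\partial_\theta\ell(\theta,\hat\Lambda)=P_nS(\theta,\hat\Lambda)+\int\varphi_\tau(dF_n-y_nd\tilde\Lambda)+\int\varphi_\tau(y_nd\tilde\Lambda-\hat y\,d\hat\Lambda).\tag{A.19}$$

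*Step 1: subjects with $V\le\tau$.* For these subjects $\rho\le R(V)^{1/2}$, and (A.14) gives $\|D\|_V\lesssim R(V)^{\kappa/5}$. Since $P(T\ge t)\ge R(t)$ and $b$ is normal, there is a point $b^*$, depending on $V$, with
$$|b^*|^2+\int_0^Ve^{\beta_0\psi'b^*}d\Lambda_0\lesssim1+\log\{1/R(V)\}.$$
Both $V$ and $e^{a|b^*|}$ are tempered functions of $V$. By (A.2), the same bound therefore holds at every parameter on the segment from $(\theta_0,\Lambda_0)$ to $(\theta,\hat\Lambda)$.

Comparing $U$ at its minimum with $U(b^*)$ shows that, on this segment, the posterior mode has length $\lesssim1+|W|+\log^{1/2}\{1/R(V)\}$. By Lemma 1(a),
$$\text{the posterior mean of }e^{a|b|}\text{ is at most }K\text{ on the whole segment.}\tag{A.20}$$

By (A.2), the $j$th derivative of $U$ along the segment is at most $Ke^{a|b|}(\rho+\|D\|_V)^j$ for $j=1,2$. By (A.4), the same bound with an extra factor $R(V)^{-1/2+\kappa}$ holds for $-\partial_\theta U+H\varphi$ and $j=0,1,2$. Differentiating the posterior mean twice gives
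$$S(\theta,\hat\Lambda)=\tilde\ell+\dot S(\theta-\theta_0)+\int_0^{V\wedge\tau}\zeta\,dD+O\big(K\delta^2R(V)^{-3/2+\kappa-\varepsilon}\big).\tag{A.21}$$
Here $\dot S$ is the $\theta$-derivative at the truth, computed with $\varphi$ untruncated. By (A.6), $E\dot S=-\mathcal I$.

Since $KR(V)^{-1+\varepsilon}$ is integrable, the remainders contribute $\lesssim\delta^2u^{-1/2+\kappa-\varepsilon}$ to the average. The quantities $\tilde\ell$, $\dot S$, and the supremum and variation of $Y\zeta$, are at most $KR(V)^{-1/2+\kappa}$, which is square integrable. By (A.1) and (A.2), extending the average of the first three terms of (A.21) to all subjects costs $\lesssim u^{1/2+\kappa-\varepsilon}$. Also $|P_n\dot S+\mathcal I|\rho\lesssim\delta^2$.

For the integral term, write $Y(t)\zeta(t)=\xi[t,\infty)$. The signed measure $\xi$ has mean zero by Lemma 2, and its total variation is square integrable. The integral equals $\xi f$, where $f=D(\cdot\wedge\tau)$.

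We use two results from van der Vaart and Wellner (1996). Monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy $O(1/x)$ at radius $x$ under any probability measure (Theorem 2.7.5). The expected supremum of an empirical process is at most a constant times the bracketing integral up to the $L^2$ norm of an envelope (Theorem 2.14.2). Brackets for $f$ under the finite measure $E[|\xi|(\mathbb R)\,|\xi|(\cdot)]$ give brackets of comparable size for $\xi f$. Hence, for $x\le1$,
$$E\sup\{\sqrt n|P_n\xi f|:f(0)=0,\ \sup|f|\le x,\ \mathrm{TV}f\le1\}\lesssim x^{1/2}.$$
Summing over dyadic $x$ gives, uniformly over $f$ with $f(0)=0$,
$$|P_n\xi f|\lessapprox n^{-1/2}(\sup|f|)^{1/3}(\mathrm{TV}f)^{2/3}.$$
In our case $\sup|f|\lesssim\delta^{\kappa/2-\varepsilon}$ and $\mathrm{TV}f\le\hat\Lambda(\tau)+\Lambda_0(\tau)\lesssim\delta^{-\varepsilon}$. The integral term thus contributes $\lesssim\delta^{1+\kappa/7}$, and
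$$P_n[1(V\le\tau)S(\theta,\hat\Lambda)]=P_n\tilde\ell-\mathcal I(\theta-\theta_0)+O(\delta^{1+\nu_0}).\tag{A.22}$$

*Step 2: subjects with $V>\tau$.* Write $P_n^\tau f=P_n[1(V>\tau)f]$, and let $\hat H$ be $H$ at the fitted parameter. By (A.1) and Lemmas 4 and 5,
$$P_n^\tau[\mathcal E+K\{1+\tilde\Lambda(V)+\hat\Lambda(\tau)\}^2]\lesssim u^{1-\varepsilon}.\tag{A.23}$$
We have $\hat E(1+|W|+|b|)^2\lesssim K+\mathcal E$. By (A.13),
$$(1+|W|)\hat E\hat H1\lesssim\mathcal E+K\tilde\Lambda(V).\tag{A.24}$$
Since $|\varphi_\tau|\lesssim u^{-1/2+\kappa}$, these bounds show that all but one of the terms of $P_n^\tau S$ are $O(u^{1/2+\kappa-\varepsilon})$. The remaining term is $P_n^\tau A$, where $A=\hat E(b'f)$ and $f=\hat H\psi$.

If $\beta_0\ne0$, take $\rho_0\le|\beta_0|/2$. Integration by parts under the fitted posterior gives
$$\beta A=q-\hat E\,b'\nabla G_\theta+\beta\Delta\hat EX(V).$$
So $|A|\lesssim K+\mathcal E$, and (A.23) applies.

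If $\beta_0=0$, we bound $P_n^\tau A$ from each side. Write $\nabla G_\theta=\Omega^{-1}(b-\mu)$, where $|\mu|\lesssim1+|W|$. Integration by parts with the vector field $\Omega f$ gives
$$A=\hat E[\mu'f+\mathrm{div}(\Omega f)+\beta\Delta\psi(V)'\Omega f]-\beta\hat E[f'\Omega f].$$
The first expectation is controlled by (A.24). This settles the case $\beta=0$, and otherwise gives $\mathrm{sgn}(\beta)P_n^\tau A\lesssim u^{1-\varepsilon}$.

For the other side, let $X_1=\psi'(b+v)$, so that $\gamma=g+\beta X_1$ and $A=E_0\int X_1e^\gamma d\tilde H$. Let $x_k$ be the last knot not exceeding $\tau$. On $[0,x_k]$, use $\mathrm{sgn}(\beta)X_1e^\gamma\ge-|X_1|e^g$. Beyond $x_k$, (A.12) gives
$$P_nE_0\int_{x_k}^\infty\beta X_1(e^\gamma-1)d\tilde H=P_nE_0\int_{x_k}^\infty\chi(\gamma)d\tilde H\ge0 .$$
Therefore
$$-\mathrm{sgn}(\beta)P_n^\tau A\lesssim P_n^\tau\big[\hat E|b|\{\hat\Lambda(\tau)+\tilde\Lambda(V)\}\big]+P_nE_0\Big[1(V\le\tau)\int_{I_{k+1}}|X_1||e^\gamma-1|d\tilde H\Big].$$
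The first term is $\lesssim u^{1-\varepsilon}$ by (A.23). For the second, use (A.13) with $x=\delta^{1-c/2}X_1$, followed by (A.20) and Lemma 4. As $\tilde H$ does not depend on $b$ when $\beta_0=0$, this term is
$$\lesssim\delta^{-1+c/2}\delta^2+\delta^{1-c/2}F_n(I_{k+1})\max_iK_i\lesssim\delta^{1+c/2}.$$
In all cases, $|P_n^\tau S(\theta,\hat\Lambda)|\lesssim\delta^{1+\nu_0}$.

*Step 3: the two integrals in* (A.19). Both measures give zero mass to every cell, so (A.15) applies. By Lemma 4 and (A.5), the first integral differs from $\int\varphi_\tau y(\lambda_0-\bar\lambda)$ by
$$\lessapprox\sqrt{h/n}+u^{-1/2+\kappa}/n .$$
Removing the truncation costs $\lesssim u^{1/2+\kappa-\varepsilon}$, by (A.4) and because $\int_{\mathcal T}R^\varepsilon dt<\infty$ under A3. The first integral is thus $B+O(\delta^{1+\nu_0})$.

By (A.13) and Lemma 5, the absolute mass of $J_t$ under the second measure is at most
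$$P_nE_0\int_{J_t}|e^\gamma-1|d\tilde H\lesssim\delta^2+\delta\Big(\int_{J_t}y_nd\tilde\Lambda\Big)^{1/2}.$$
Lemma 4 gives
$$\int_{J_t}y_nd\tilde\Lambda\lessapprox\min\{n^{-c},R(t)\}\le n^{-c\kappa}R(t)^{1-\kappa}.$$
By (A.5) and (A.18), the second integral is $\lesssim\delta^2u^{-1/2+\kappa}+\delta n^{-c\kappa/3}\lesssim\delta^{1+\nu_0}$. Together with (A.22) and Step 2, this proves (A.17).

*Step 4: conclusion.* The exponent $\nu_0$ does not depend on $\omega$, and $r\le2n^{-c}$. For small $\omega$, the right side of (A.17) is therefore $\lesssim(\rho+r)^{1+\nu_0/2}$.

By (A.3), $pl_{\mathcal P}$ is a maximum of smooth functions over a compact set. It is thus Lipschitz, and along a segment its derivative is almost everywhere given by $P_n\partial_\theta\ell(\theta,\hat\Lambda_\theta)$. Integrating (A.17) and decreasing $\rho_0$ proves (i) with $\nu=\nu_0/3$.

By Theorem 2, $\hat\theta$ is uniformly consistent, so the score in (A.17) vanishes at $\hat\theta$. Since $\mathcal I$ is nonsingular and $|P_n\tilde\ell+B|\lessapprox r$, we obtain $|\hat\theta-\theta_0|\lessapprox r$. Substituting this into (A.17) proves (ii). ∎

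### Proofs of Corollaries 1 and 2

Corollary 1 follows from Theorems 1 and 3 and the central limit theorem. For its part (i), take $c=1/4$.

For Corollary 2, fix the data. Take partitions of mesh $\eta\to0$ in which $(V_i-\eta,V_i]$ is a cell for every uncensored $V_i$, and parametrize by the masses $\eta c_k$. Then $P_n\ell+(P_n\Delta)\log\eta$ converges locally uniformly to the NPMLE criterion. By (A.3), the maximizing masses stay in a compact set. The shifted profiles therefore converge uniformly on $\Theta$ to the NPMLE profile.

It follows that Theorems 2 and 3(i) hold for the NPMLE with $B=0$ and $r=n^{-1/2}$. Comparing its maximizer with $\theta_0$ gives the rate $O_p(n^{-1/2})$. Comparing it with $\theta_0+\mathcal I^{-1}P_n\tilde\ell$ shows that these two points differ by $o_p(n^{-1/2})$. The chi-square limit follows by substitution. This last step is the argument of Murphy and van der Vaart (2000). ∎

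### Proof of Theorem 4

Apply the preceding estimates at $\theta=\hat\theta$, decreasing $c$ if necessary. Now $\delta\lessapprox n^{\omega-1/2}$. On the cells that meet $[0,t]$, both $y$ and $y_n$ are bounded away from zero.

Split the left side of (A.12) according to whether $V>\tau$. Since $e^\gamma\lesssim1+\chi(\gamma)$, the subjects with $V>\tau$ contribute
$$\lesssim\delta^2+\tilde c_khu^{1-\varepsilon}\lesssim\delta^2+\delta F_n(I_k).$$
For the other subjects, (A.14) and (A.20) give
$$|\hat Ee^{\beta X}-E_0e^{\beta_0X}|\le K\delta R(V)^{-1/2-\varepsilon}.$$
They therefore contribute $\hat c_k\{\int_{I_k}y+O(h\delta)\}$. Uniformly over these cells,
$$\hat c_k=\frac{F_n(I_k)}{\int_{I_k}y}\{1+O(\delta)\}+O(\delta^2/h).$$
For small $\omega$, both $\delta$ and $\delta^2/h$ are $o_p\{(nh)^{-1/2}\}$. The count $nF_n(I_k)$ is binomial with mean $n\bar\lambda\int_{I_k}y$, and $|\bar\lambda-\lambda_0|\lesssim h^s$ on these cells. Bernstein's inequality gives the uniform rate, and the binomial central limit theorem gives the limit law. ∎
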